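# Undecidable Bidding Dynamics under Minimum-Bid-to-Win Feedback for Bounded Coalitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Lahaie, Schaeffer and Zhou extend the minimum-bid-to-win to video pod auctions through a spectrum of feedback policies, running from VCG to the core and the bicore. They observe fast convergence in simulations and suggest saving computation by keeping few constraints. We study the policies that select constraints by coalition size, cover at most $k$ winners at a time, and maximize total feedback. For each $k\ge2$ we construct one fixed pod auction in which it is undecidable, given rational initial bids and exact arithmetic, whether the bidding dynamics converge or ever select an efficient allocation. For VCG feedback these questions are PSPACE-complete, again in a fixed pod.

With all core constraints, and $n$ bidders whose values are at most $K$ of their own bid increments, the allocation is always efficient after $nK$ rounds. For increments proportional to values, we give pods where every maximal core or bicore policy needs $(K-1)n/4$ rounds. For a common increment and general downward-closed constraints, the worst case is $(1+o(1))\ln n/\ln\frac{K}{K-1}$ rounds.

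## 1 Introduction

After a first-price auction for one ad slot, the exchange can tell each bidder the bid at which its outcome would have changed. A video pod shows several ads under duration and exclusion constraints, so these thresholds interact. A discount that is safe for one winner may be unsafe when several winners take it together. Lahaie, Schaeffer and Zhou (2025) characterize the jointly safe discounts and raises by a polytope, the *bicore*, with one constraint for each coalition of winners paired with a coalition of losers. Keeping only the one-sided constraints gives *core* feedback. Keeping only the single-bidder constraints gives *VCG* feedback.

They compare these policies by simulating bidders who follow the feedback. On auctions with three to five bidders, all three stop after about five to seven rounds on average, although VCG feedback sometimes cycles. They give no general convergence theorem. Because the full polytopes are expensive, they propose intermediate policies that keep a small subset of the constraints. We ask what convergence guarantees are possible along this spectrum.

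A small example shows the source of the difficulty. A 45s pod can hold one 45s ad bidding 24, or three 15s ads that each bid their value of 10. The short ads win by a margin of 6, and the core limits their total discount to 6. VCG feedback offers each of them 6. Maximizing the total discount subject to the core constraints for pairs offers each of them 3. In general, when there are more than $k$ short ads and their bids are high enough, the constraints for $k$ winners give each of them a $1/k$ share of the margin. A bidder then adds its increment and caps the result at its value. Its new profit is therefore the positive part of an affine function of the old bids, which is one gate of a neural network. We show that such gates can be wired together inside a single auction.

**Our contributions.** Say that a policy has *order $k$* if it selects constraints by coalition size, includes coalitions of up to $k$ winners and no more, and maximizes total feedback. It may cover any number of losers. Our main result, Theorem 1, simulates a machine by the bidding dynamics of any such policy. The bidders, values, increments and allocation constraints are fixed, and the input appears only in the initial bids. This has two consequences.

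- For every order $k\ge2$, convergence in a fixed pod is undecidable. The convergence time has no computable bound in terms of the length of the initial bids.
- For VCG feedback, convergence in a fixed pod is PSPACE-complete. It can take $2^{\Theta(\ell)}$ rounds from initial bids of $\ell$ bits.

These pods use only exclusion constraints. The increments may be common to all bidders, or a tenth of each value as in the simulations of Lahaie et al. For VCG and truncated core feedback with a common increment, a duration constraint alone suffices.

We then bound how quickly the untruncated policies reach efficiency, assuming each value is at most $K$ increments. Core discounts guarantee an efficient allocation after $nK$ rounds (Theorem 2). No rule for choosing a maximal core or bicore vector improves on this by more than a constant factor (Theorem 3). Bidders who receive no feedback reach their values in $K$ rounds, so maximal feedback can delay efficiency by a factor of order $n$. With a common increment and general downward-closed constraints, the worst-case factor is of order $\log n$, and we find the leading constant.

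**Scope.** As in the original model, bidders follow the feedback and are not strategic. Our lower bounds are worst-case statements about exact convergence and exact efficiency. They use exact arithmetic and ties, and the pods are far larger than a real ad break. They rule out general guarantees and do not contradict the simulations.

**Related Work.** The closest work is Lahaie et al. (2025), whose policies and dynamics we analyze. Hoy et al. (2013) prove convergence results for profit-target bidders who learn only whether they won. Othman and Sandholm (2010) reach the core using price hints. The potential in Theorem 2 is a form of the dual objective of Bikhchandani and Ostroy (2002), a standard tool for iterative auctions (see Abernethy et al., 2016).

Computation has been found in other economic dynamics. Paes Leme et al. (2024) build Boolean gates and a clock from autobidders, in markets that grow with the circuit. Andrade et al. (2023) show that continuous-time replicator dynamics are Turing complete. Jaggard et al. (2017) prove that convergence is PSPACE-complete when reaction functions are arbitrary circuits. In our setting the auction dictates the reaction functions. Encoding a tape in a rational number is due to earlier work, including Koiran et al. (1994) and Siegelmann and Sontag (1995). Our gate has the structure of the zero-revenue example of Ausubel and Milgrom (2006). The new steps are to make these gates pass information in one direction, to force the choice of every policy of order $k$, and to turn halting into convergence.

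**Outline.** Section 2 gives the model. Section 3 treats bounded coalitions, with one standard argument deferred to the appendix. Section 4 treats the core and bicore. Section 5 concludes.

## 2 Model and Preliminaries

There is a set $N$ of $n$ agents. The feasible allocations form a family $\mathcal X\subseteq2^N$ that contains all singletons and is closed under taking subsets. In a *pod auction* each agent has one ad, and feasibility is given by a maximum total duration and by pairwise exclusions. The number of positions will never bind.

Agent $i$ has value $v_i>0$ for being shown. It holds a *profit target* $\rho_i\in[0,v_i]$ and bids $b_i=v_i-\rho_i$. We write $z(S)=\sum_{i\in S}z_i$ and $u^+=\max\{u,0\}$. An allocation $F$ is *optimal* if it maximizes $b(F)$ and *efficient* if it maximizes $v(F)$. Let $V^*=\max_{F\in\mathcal X}b(F)$. A *strict winner* belongs to every optimal allocation, and a *strict loser* belongs to none.

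**Feedback policies.** The seller sends discounts $\pi\ge0$ and raises $\mu\ge0$. For disjoint $S,T\subseteq N$, the bicore constraint $(S,T)$ is

$$\pi(S)+\mu(T)\le V^*-b(F)\qquad\text{for all }F\in\mathcal X\text{ with }T\subseteq F\subseteq N\setminus S.\tag{1}$$

This is the form of the constraints used in the proofs and examples of Lahaie et al. The single-agent constraints make the feedback *valid*: $\pi\le b$, only strict winners get positive discounts, and only strict losers get positive raises.

**Definition 1.** Let $\Sigma\subseteq\mathbb Z_{\ge0}^2$ be downward closed and contain $(1,0)$ and $(0,1)$. A *$\Sigma$-policy* sends any maximizer of $\pi(N)+\mu(N)$ subject to the constraints with $(|S|,|T|)\in\Sigma$. It has *order $k$* if $k$ is the largest integer with $(k,0)\in\Sigma$. It is *unmixed* if $\Sigma$ lies in the two coordinate axes.

VCG feedback comes from the smallest $\Sigma$ and has order 1. The core polytope comes from the two full axes, and the bicore from all of $\mathbb Z_{\ge0}^2$.

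**Bidding dynamics.** Each agent has an increment $\epsilon_i>0$. In rounds $t=0,1,\dots$ all agents update simultaneously:

$$\rho_i^{t+1}=\big(\rho_i^t+\pi_i^t-\mu_i^t-\epsilon_i\big)^+.\tag{2}$$

This is the rule of Lahaie et al., including their requirement that bids never exceed values. They define it with a *common* increment and simulate it with *proportional* increments $\epsilon_i=v_i/K$, where $K=10$. The dynamics *converge* if the bid vector has a limit.

## 3 Bounded Coalitions and Undecidability

Throughout this section, fix integers $k\ge1$ and $K\ge3$. We pass from a machine to a network of gates, and then from the network to a pod.

### 3.1 Machines and Networks

A *queue machine* has a finite control and a nonempty binary queue, which initially holds the input. Each step removes the first bit. Depending on that bit and the state, the machine changes state and appends one or two bits. It is *length-preserving* if it always appends one bit. Queue machines are essentially the binary clockwise Turing machines of Neary and Woods (2006).

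A queue machine simulates a one-tape Turing machine by circulating a block encoding of the tape through a bounded window in its control. It performs a step whenever the marked head passes through the window. If the tape is padded in advance, the queue never needs to grow. Hence some queue machine has an undecidable halting problem, and some length-preserving one has a PSPACE-complete halting problem. By counting in binary, a length-preserving machine can also take $2^{\Omega(\ell)}$ steps to halt on inputs of length $\ell$.

A *network* is a finite directed multigraph of *gates* and *wires*, with a rational bias $\beta_j$ at each gate. It evolves by

$$y_j^{t+1}=(u_j^t)^+,\qquad u_j^t=\beta_j-\frac1k\sum_{\text{wires }l\to j}y_l^t.\tag{3}$$

**Lemma 1.** *Let $\mathcal M$ be a queue machine, length-preserving if $k=1$. There are a network with a distinguished gate $*$, an integer $D\ge1$, and a polynomial-time map from inputs to rational states $y^0\ge0$ of linear size, with the following properties. All $y_j^t$ are bounded by a constant independent of the input. Put $t^*=D(H-1)+1$ if $\mathcal M$ halts after $H\ge1$ steps, and $t^*=\infty$ if it never halts. Then $y_*^t=1$ for $t<t^*$ and $y_*^t=0$ for $t\ge t^*$.*

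The proof is in the appendix. Lengthening the queue requires division, and this is the only place where $k\ge2$ matters.

### 3.2 The Pod

Each gate will be a contest between one *hub* ad and many *leaves*. Feedback changes the bids of a gate's inputs as well as its outputs. We therefore use three copies of the network, so that an ad is written in one round, read in the next, and reset in the third. A clock determines which copy is active.

Choose a rational $\eta>0$ such that, for all inputs, gates and times,

$$\eta|\beta_j|\le\tfrac14,\qquad\eta|u_j^t|\le\tfrac14,\qquad\eta\Big(\sum_jy_j^t+\sum_{\text{wires }l\to j}y_l^t\Big)\le\tfrac14,\tag{4}$$

where the last sum runs over all wires. Choose an even integer $Q\ge\max\{4,6K/\eta\}$. Two further parameters $m$ and $Y$ are fixed below. For each *phase* $p\in\mathbb Z_3$, create the following ads.

- **Wire ads.** Each wire has one ad, of value $K$.
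- **Blocs.** There is a clock bloc $C_p$ of $Qm$ ads, and for each gate $j$ a bloc $B_{j,p}$ of $Q^2m$ ads. All have value $K$. Each bloc is divided into $Q$ equal *parts*.
- **Hubs.** The leaves $L_{j,p}$ of gate $j$ are the bloc $B_{j,p}$, the phase-$p$ ads of wires leaving $j$, and the phase-$(p-1)$ ads of wires entering $j$. Hub $(j,p)$ excludes each of these leaves and has value $K|L_{j,p}|-k(1+\eta\beta_j)$.
- **Selectors.** For $r=1,\dots,Q$, selector $(p,r)$ *admits* the phase-$p$ hubs, their leaves, $C_p$, and part $r$ of every bloc of the other two phases.

Add two *halting selectors*. They admit complementary halves of each of the three blocs $B_{*,p}$, and nothing else. Every selector excludes all other ads that it does not admit, including all other selectors. There are no further constraints.

Let $X_{p,r}$ consist of selector $(p,r)$ and all non-hub ads it admits. A *halting set* consists of a halting selector and all ads it admits. Give the selectors values such that every $X_{p,r}$ has value $Y$ and both halting sets have value $Y+1$.

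The number $n_0$ of ads outside blocs does not depend on $m$, and we set $m=kKn_0$. Let $Z$ be the total value of all non-selectors, and set $Y=(n+2)(Z+1)$. All values are then positive, and each hub is worth less than its leaves together. For fixed $p$, the sets $L_{j,p}$ are disjoint. Wire ads and bloc ads have increment 1, which equals $v_i/K$. The other increments will not matter.

**Definition 2.** The targets *encode time $t$* if hubs and selectors have target 0 and, with $p=t\bmod3$, the other targets are as follows.

| | phase $p$ | phase $p+1$ | phase $p-1$ |
|---|---|---|---|
| clock bloc | $K-3$ | $K-2$ | $K-1$ |
| bloc of gate $j$ | $0$ | $0$ | $\eta y_j^t$ |
| ad of a wire leaving $j$ | $0$ | at most $1$ | $\eta y_j^t$ |

For such targets all bids are positive, and (3) gives

$$b(L_{j,p})-b(\text{hub }(j,p))=k(1+\eta u_j^t)>0.\tag{5}$$

Every selector bids at least $Y-Z$, so

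$$V^*-b(F)\ge Y-2Z\ge n(Z+1)\qquad\text{if $F$ contains no selector.}\tag{6}$$

**Lemma 2.** *Suppose the targets encode a time $t<t^*$. The optimal allocations are exactly $X_{p,1},\dots,X_{p,Q}$. Every feasible set without a phase-$p$ selector bids at most $V^*-m$.*

*Proof.* By (5), $X_{p,r}$ is the unique best set containing selector $(p,r)$. Ads in the same bloc bid equally, so $b(X_{p,r})$ does not depend on $r$.

Let $c_q$ be the total target of the clock ads in $X_{q,r}$. These are $Qm$ ads of $C_q$ and $m$ ads from each other clock bloc. Thus $c_p\le2KQm$, and $c_q\ge c_p+(Q-1)m$ for $q\ne p$. The other ads of $X_{p,r}$ that can have positive targets are $Qm$ ads from each $B_{j,p-1}$ and the wire ads of phase $p-1$. By (4),

$$b(X_{p,r})\ge Y-c_p-Qm/4.$$

A set containing selector $(q,r)$ with $q\ne p$ bids at most $Y-c_q$, because hubs are worth less than their leaves. A halting set contains $Q^2m/2$ ads of $B_{*,p-1}$, each with target $\eta$. It and its subsets therefore bid at most $Y+1-3KQm$. Both bounds are at most $Y-c_p-(Q-1)m$, which is at most $b(X_{p,r})-m$ since $Q\ge4$. Sets without a selector are covered by (6). ∎

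The strict winners therefore fall into *classes*, namely $C_p$ and the sets $L_{j,p}$. Every other bloc ad lies in exactly one optimal allocation and receives zero feedback. In particular, there are at most $n_0$ strict losers. The next lemma uses this to show that giving up discounts in exchange for raises never pays.

**Lemma 3.** *Suppose the targets encode a time $t<t^*$. Every policy of order $k$ sends the discounts*

$$\pi_i^*=1+\eta u_j^t\ \text{ on }L_{j,p},\qquad\pi_i^*=3\ \text{ on }C_p,\qquad\pi_i^*=0\ \text{ elsewhere.}$$

*Proof.* We first check that $\pi^*$ satisfies each constraint $(S,\emptyset)$ with $|S|\le k$. Note that $\pi^*\le b$. Let $F$ be feasible and disjoint from $S$. If $F$ has no phase-$p$ selector, then $V^*-b(F)\ge m\ge3k\ge\pi^*(S)$. Otherwise compare $F$ with the corresponding $X_{p,r}$, one class at a time. Where $F$ uses the hub, it loses $k$ times the class's discount, by (5). In any other class it loses at least the bids of the members of $S$ in that class. Summing gives the constraint.

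Now let $(\pi,\mu)$ be the feedback sent. Call $\xi_i=\pi_i^*-\pi_i$ the *shortfall* of $i$, and put $\Delta=\xi(N)$. By validity, shortfalls vanish outside the classes. Any $k$ ads in one class have nonnegative total shortfall. For the clock this follows from $\pi\le b$. For $L_{j,p}$ it follows from (1) and (5), by replacing the leaves with their hub.

By averaging, any set of at least $k$ ads in one class has nonnegative total shortfall. Every class has at least $m+k$ ads. Hence $\Delta\ge0$, and

$$\text{any $m$ ads in one class have total shortfall at most }\Delta.\tag{7}$$

If $\Delta=0$, every $k$-subset of every class has total shortfall zero. Since classes have more than $k$ ads, this forces $\pi=\pi^*$.

Suppose instead that $\Delta>0$. Let $\theta=k\Delta/m$ and $\mu_i'=(\mu_i-\theta)^+$. The total feedback of $(\pi^*,\mu')$ exceeds that of $(\pi,\mu)$ by at least $\Delta-n_0\theta>0$. We reach a contradiction by showing that $(\pi^*,\mu')$ satisfies every imposed constraint.

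Fix an imposed pair $(S,T)$ and a set $F$ as in (1). Since $\Sigma$ is downward closed, $|S|\le k$, and we may assume that $S$ consists of strict winners. If $\mu'(T)=0$, the first paragraph applies. So assume $\mu'(T)>0$, which gives $\mu'(T)\le\mu(T)-\theta$.

Every ad lies in a feasible set containing a selector, so the single-agent constraints give $\mu_i\le(Y+1)-(Y-Z)=Z+1$. Also $\pi_i^*\le Z+1$. If $F$ has no selector, (6) therefore proves the constraint. So assume it has one.

If $F\cup\{i\}$ is feasible for some $i\in S$, it suffices to prove the constraint for $(S\setminus\{i\},T)$ and $F\cup\{i\}$, because $\pi_i^*\le b_i$. We may thus assume that no member of $S$ can be added to $F$. Then $F$ omits at least $m$ ads from each class that meets $S$. Indeed, if its selector has phase $p$, that class must be a set of leaves whose hub is in $F$. Any other selector excludes at least half of every phase-$p$ bloc.

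In each class containing $s\ge1$ members of $S$, take $m$ omitted ads, and replace those $s$ members by the $s$ of smallest shortfall among the $m$. By (7), the replacements have total shortfall at most $s\Delta/m$. The resulting set $S'$ has the same size as $S$, is disjoint from $F$, and satisfies $\pi^*(S)=\pi^*(S')\le\pi(S')+\theta$. The constraint $(S',T)$ is imposed, so

$$\pi^*(S)+\mu'(T)\le\pi(S')+\mu(T)\le V^*-b(F).\qquad∎$$

### 3.3 Main Simulation

**Theorem 1.** *Let $k\ge1$ and $K\ge3$, and let $\mathcal M$ be a queue machine, length-preserving if $k=1$. There are a pod auction with rational values and only exclusion constraints, and a polynomial-time map from inputs to rational initial bids of linear size, such that the following holds. Use any policy of order $k$, with either all increments equal to 1 or all increments equal to $v_i/K$.*

1. *If $\mathcal M$ halts after $H\ge1$ steps, all optimal allocations are inefficient before a round $t^*=\Theta(H)$ and efficient from that round on. The bids are constant from round $t^*+K$ on.*
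2. *If $\mathcal M$ does not halt, no optimal allocation is ever efficient, and the bids do not converge.*

*Proof.* Start from targets that encode time 0, giving target 0 to the wire ads of phase 1. Suppose the targets encode a time $t<t^*$. We apply Lemma 3 and the update (2) to each kind of ad.

- The targets in $C_p$ move from $K-3$ to $K-1$. The other clock blocs receive zero feedback, so their targets fall by 1.
- The ads of $B_{j,p}$, and the phase-$p$ ads of wires leaving $j$, move from target 0 to $(1+\eta u_j^t-1)^+=\eta y_j^{t+1}$.
- The phase-$(p-1)$ ad of a wire $l\to j$ moves to $(\eta y_l^t+\eta u_j^t)^+$, which is at most 1 by (4).
- Every remaining ad receives no discount and has a target no larger than its increment. Its target becomes 0, whatever its raise.

The new targets encode time $t+1$. So before $t^*$ the optimal allocations have value $Y$, less than the value $Y+1$ of the halting sets, and each clock ad cycles through the bids 1, 2, 3. This proves part 2.

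At a finite $t^*$ we have $y_*^{t^*}=0$, so all three blocs of gate $*$ bid their values. Both halting sets then bid $Y+1$. Every other feasible set has smaller value, so these two are exactly the optimal allocations and exactly the efficient ones. They are disjoint, so there is no strict winner and nobody is discounted. The same holds in every later round, and all targets reach 0 within $K$ rounds. ∎

**Corollaries.** Consider two questions about given rational initial bids: do the dynamics converge, and do they ever select an efficient allocation?

**Corollary 1.** *Use either kind of increment in Theorem 1.*

1. *For each $k\ge2$ there is a fixed pod in which both questions are undecidable under every policy of order $k$. On converging runs, the first efficient round has no computable bound in terms of the length of the initial bids.*
2. *There is a fixed pod in which both questions are PSPACE-complete under VCG feedback. There is also a fixed pod in which converging VCG runs can take $2^{\Omega(\ell)}$ rounds from $\ell$-bit initial bids. In any fixed pod with rational data, they take at most $2^{O(\ell)}$ rounds.*

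*Proof.* The lower bounds follow by applying Theorem 1 to the machines of Section 3.1. A computable bound on $t^*$ would bound $H$ and so decide halting.

For the upper bounds, VCG discounts and raises are integer combinations of the bids. All bids therefore keep the common denominator of the values, increments and initial bids. A fixed pod thus has $2^{O(\ell)}$ reachable states, and its deterministic orbit can be followed in polynomial space. ∎

Exclusions can be removed with the digit encoding of Karp (1972), provided that the auxiliary ads are never discounted.

**Corollary 2.** *For unmixed policies and common increment 1, Theorem 1 and Corollary 1 also hold for pods whose only constraint is on total duration.*

*Proof.* Number the exclusions $e=0,1,\dots$, and give ad $i$ the duration $\sum_{e\ni i}5^e$. For each $e$, add two *fillers* of duration $5^e$. Set the pod length to $D_0=\sum_e5^e$ and drop the exclusions. Fix $\Lambda>v(N)$. Add $\Lambda$ times each ad's duration to its value, starting from value 0 for fillers. Keep the original targets and give fillers target 0.

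At most four ads contribute to any base-5 digit, so there are no carries. A set of duration exactly $D_0$ therefore consists of an originally feasible set $F$ and one filler for each exclusion that $F$ does not touch. Its bid is $\Lambda D_0+b(F)$, where $b$ denotes the original bids. Every shorter set bids less than $\Lambda D_0$. The same statements hold for values.

Thus optimal and efficient allocations correspond in the two pods, and the constraints $(S,\emptyset)$ on original ads are unchanged. A filler can be exchanged for its twin, so it is never a strict winner and keeps target 0. Discount constraints containing fillers are then redundant. An unmixed policy optimizes discounts separately from raises, so it again sends $\pi^*$. The proof of Theorem 1 used nothing about the raises except validity, and it applies unchanged. ∎

## 4 Round Bounds for the Core and Bicore

In this section $K\ge2$ is an integer and $v_i\le K\epsilon_i$ for all $i$. The *delay* $R$ is the last round in which some optimal allocation is inefficient, or 0 if there is no such round. With zero feedback, $R<K$. Put $\lambda=1/\ln\frac K{K-1}$, so that $K-1<\lambda<K$.

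### 4.1 An Upper Bound

**Theorem 2.** *Suppose that in every round the feedback is valid and satisfies all constraints $(S,\emptyset)$. From any initial bids,*

$$R\le nK\qquad\text{and}\qquad R\le\Big\lceil\lambda\ln\frac{\epsilon(N)}{\min_i\epsilon_i}\Big\rceil+K.$$

*In particular, $R\le\lceil\lambda\ln n\rceil+K$ for a common increment.*

*Proof.* Let $\Phi(b)=\min_{F\in\mathcal X}b(N\setminus F)=b(N)-V^*$ be the total losing bid. We always have $\Phi(b)\le\Phi(v)$. The constraint $(N\setminus F,\emptyset)$ says that $(b-\pi)(N\setminus F)\ge\Phi(b)$.

For $t\ge1$, let $W_t$ be any optimal allocation and let $U_t$ be the agents outside it with positive targets. Each $i\in U_t$ has $b_i^t\ge b_i^{t-1}-\pi_i^{t-1}+\epsilon_i$, and hence $\rho_i^t\le(K-1)\epsilon_i$. The other agents outside $W_t$ bid their values. With $w_t=\epsilon(U_t)$, it follows that

$$\Phi(b^t)\ge\Phi(b^{t-1})+w_t,\qquad\Phi(v)\le v(N\setminus W_t)\le\Phi(b^t)+(K-1)w_t.$$

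If $w_t=0$, then $W_t$ is efficient and $\Phi(b^t)=\Phi(v)$, so all later $w_s$ vanish too. Now suppose $W_r$ is inefficient for some $r\ge1$. Then $w_1,\dots,w_r$ are positive, and their tail sums satisfy

$$\sigma_t:=\sum_{s=t}^rw_s\le w_t+\Phi(v)-\Phi(b^t)\le Kw_t.$$

Order the increments increasingly and let $E_i=\epsilon_1+\dots+\epsilon_i$. If $\sigma_t>KE_{i-1}$, then $U_t$ contains an agent of index at least $i$, so $w_t\ge\epsilon_i$. At most $K$ tail sums therefore lie in each interval $(KE_{i-1},KE_i]$. These intervals cover all the tail sums, so $r\le nK$.

Also $\sigma_1\le K\epsilon(N)$ and $\sigma_{t+1}\le(1-1/K)\sigma_t$. After $\lceil\lambda\ln(\epsilon(N)/\epsilon_1)\rceil$ steps, the tail sum is at most $K\epsilon_1$ and so has at most $K$ terms. ∎

### 4.2 Matching Lower Bounds

Call a policy *maximal* if it always sends a coordinatewise maximal element of the core polytope or of the bicore. The choice may be random and may depend on the history and the true values. This includes the core and bicore policies of Lahaie et al. under any tie-breaking rule.

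**Theorem 3.** *Let $K\ge2$ be an integer.*

1. *For every $n$ divisible by 4, there are a pod with duration and exclusion constraints, increments $v_i/K$, and initial bids for which every maximal policy has $R\ge(K-1)n/4$.*
2. *For all large $n$, there are a downward-closed environment with at most $n$ agents, increment 1, values at most $K$, and initial bids for which every maximal policy has $R\ge\lambda\big(\ln n-O(\sqrt{\ln n})\big)$. The implied constant is absolute.*

*Proof.* We build a ladder of contests in which each level holds down the bids at all later levels. Fix integers $h\ge1$ and $1\le\tau<K$. Put $\alpha=K/(K-\tau)$, and for $j=1,\dots,h$ let

$$e_j=\lfloor\alpha^{h+1-j}\rfloor,\qquad P_j=\tau e_j+\frac1{2h},\qquad d_j=4^{h-j},\qquad d_{h+1}=0.$$

Summing a geometric series gives $\tau\sum_{l>j}e_l\le(K-\tau)(\alpha^{h+1-j}-\alpha)<(K-\tau)e_j$. Both ends are integers, so

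$$\sum_{l\ge j}P_l<Ke_j.\tag{8}$$

Level $j$ has two *contenders* $g_j,g_j'$, each with value $Ke_j$, increment $e_j$ and duration $d_j$. It also has two *anchors* $a_j,a_j'$ that exclude each other, each with value $P_j$ and duration $d_j-d_{j+1}$. The pod length is $2\sum_jd_j$, exactly enough for all contenders. Initially contenders bid 0 and anchors bid their values.

For part 1, each ad is one agent. For part 2, each level-$j$ ad has $e_j$ *sponsors*, who split its value equally and have increment 1. A set of sponsors is feasible if their ads are. We treat both cases together by identifying an ad with its set of agents. A set *omits* an ad if it contains none of that ad's agents.

*Feasibility.* Consider a set that obeys the exclusions and whose first anchor is at level $l$. It is feasible if and only if it omits a contender of level at most $l$. Indeed, its anchors take between $3d_l/4$ and $d_l$ in total, while all contenders after level $l$ take less than $2d_l/3$. By (8), the set of all contenders is then the unique efficient allocation.

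*Bids grow slowly.* Twin anchors can be exchanged, so their agents are never strict winners and keep bidding their values. Let $M_j=\max\{b(g_j),b(g_j')\}$. An inclusion-maximal optimal allocation contains all contenders in full, except possibly one, and its members receive no raises. If it omits $g_j$, exchanging $g_j'$ for $g_j$ in the constraint $(\emptyset,g_j)$ gives $b(g_j)+\mu(g_j)\le b(g_j')$. The case of $g_j'$ is symmetric. Hence

$$(b+\mu)(g_j),\ (b+\mu)(g_j')\le M_j,\qquad\text{and so}\qquad M_j^{t+1}\le M_j^t+e_j.\tag{9}$$

*Later levels are reset.* Say that level $j$ *blocks* if $M_j<P_j$. In such a round the efficient allocation is not optimal, since replacing $g_j$ by $a_j$ increases its bid. We claim that every agent $i$ of a contender after level $j$ also receives $\pi_i=b_i$ and $\mu_i=0$.

Let $z\ge0$ be any vector with $z(g_j)<z(a_j)$, and let $F$ maximize $z(F)$. Then $F$ omits a contender of level at most $j$. Otherwise it would have no anchor of level at most $j$, and replacing $g_j$ by $a_j$ would improve it. By the feasibility rule, $F\cup\{i\}$ is feasible. Taking $z=b$ shows that $i$ is not a strict loser, so $\mu_i=0$.

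Next take $z=b-\pi+\mu$ for the bicore, or $z=b-\pi$ for the core. By (9), $z(g_j)<P_j\le z(a_j)$. If $z_i>0$, every maximizer of $z$ therefore contains $i$. The bicore constraints are equivalent to

$$\pi(N\setminus F)+\mu(F)\le V^*-b(F)\qquad(F\in\mathcal X),$$

and the core constraints on $\pi$ are the same without $\mu$. In both cases the inequality for $F$ reads $z(F)\le V^*-\pi(N)$, so it can be tight only if $F$ maximizes $z$. Thus $\pi_i$ appears in no tight inequality and can be increased, contradicting maximality. So $z_i=0$, which proves the claim.

*Counting rounds.* By (9), level 1 blocks in rounds $0,\dots,\tau$. If level $j<h$ blocks in round $t$, the claim gives $M_{j+1}^{t+1}=e_{j+1}$. By (9), level $j+1$ then blocks in rounds $t+1,\dots,t+\tau$. Hence $R\ge\tau h$. Part 1 follows with $\tau=K-1$ and $n=4h$.

For part 2, take $\tau=\lceil K/\sqrt{\ln n}\rceil$. For large $n$ we have $\tau\le\lceil K/2\rceil<K$ and $\alpha\le3$. The number of agents is $4\sum_je_j\le4\alpha^hK/\tau\le4\alpha^h\sqrt{\ln n}$. Choosing the largest $h$ for which this last quantity is at most $n$ gives

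$$R\ge\frac\tau{\ln\alpha}\big(\ln n-O(\ln\ln n)\big).$$

If $\tau=1$, then $\tau/\ln\alpha=\lambda$. Otherwise $\tau\le2K/\sqrt{\ln n}$, and $\ln\alpha\le\alpha-1$ gives $\tau/\ln\alpha\ge K-\tau\ge\lambda(1-2/\sqrt{\ln n})$. ∎

*Remark.* The values in part 1 span an exponentially large range. For fixed $K$, the second bound of Theorem 2 shows that a delay linear in $n$ requires this.

## 5 Conclusion

Truncating the core or bicore at any fixed number $k\ge2$ of winners turns a process that reaches efficiency within $nK$ rounds into one whose outcome is undecidable. At the VCG end the question is decidable but PSPACE-complete. With all constraints present, no choice of maximal vector improves the worst-case order of the delay.

To save computation, it is therefore safer to relax the objective than the winners' constraints. Theorem 2 applies to any core discounts, including the approximately bidder-optimal ones that Hartline et al. (2018) compute from a nearly linear number of allocation problems.

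Our results do not cover policies that choose constraints by bidder identity or adaptively from data. We also leave open how few bidders suffice for undecidability, and whether part 2 of Theorem 3 holds for ordinary pods.

## Appendix: Proof of Lemma 1

Let the halting state rotate the queue forever, so that every configuration has a successor. Put $\gamma=4$ if $k=1$ and $\gamma=k^2$ otherwise. Encode a configuration with queue $a_1\dots a_\ell$ by an indicator $e_s$ for each control state $s$, the bit $1-e_{\rm halt}$, and the numbers

$$x=\sum_{i=1}^\ell a_i\gamma^{-i},\qquad\delta=\gamma^{-\ell}.$$

All coordinates lie in $[0,1]$. Since $\gamma x-a_1\in[0,1/3]$, the first bit is

$$a_1=(3\gamma x-1)^+-(3\gamma x-2)^+.$$

The product of a bit $c$ and a number $z\in[0,1]$ is $(z+c-1)^+$. We can therefore compute the transition indicators $e_sa_1$ and $e_s(1-a_1)$. Sums of these give the next state, the appended bits $w_1,w_2$, and a bit $g$ recording whether two bits are appended. Take $w_2=0$ when $g=0$. The new queue is encoded by

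$$x'=\gamma x-a_1+w_1\delta+w_2\delta/\gamma,\qquad\delta'=(1-g)\delta+g\delta/\gamma.$$

For $k\ge2$, division by $\gamma$ is two divisions by $k$. For $k=1$, the terms involving division vanish.

Carrying intermediate results along, one step of the machine is thus a fixed sequence of $d$ layers. Each coordinate of a layer is $u^+$, where $u$ is an affine function of the preceding layer with coefficients in $\frac1k\mathbb Z$. Choose an integer $A\ge1$ that bounds every $|u|$ over all configurations.

To obtain the form (3), represent each coordinate $z$ by two gates, holding $z$ and $A-z$. A positive coefficient on $z$ can be replaced by a negative coefficient on $A-z$ and a change of bias. Using parallel wires, an intermediate layer of gates can therefore compute $u^+$ and $A-u\ge0$. The following layer computes the required pair, $(A-(A-u))^+=u^+$ and $A-u^+$, with $k$ parallel wires for each.

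Identify the last layer with the first, giving a cycle of $D=2d$ layers. Initialize the first layer with the initial configuration, and every other layer with the values computed from it. This takes a fixed number of arithmetic operations on numbers of linear size.

By induction, at time $t$ the first layer holds the configuration after $\lceil t/D\rceil$ steps, and all gate values lie in $[0,2A]$. Let $*$ be the gate of the first layer that holds $1-e_{\rm halt}$. It changes from 1 to 0 exactly at time $D(H-1)+1$ if the machine halts after $H$ steps, and stays at 1 otherwise. ∎
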